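# Optimal Convergence Radius of Newton-Type Methods for Under-Determined Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the Jacobian of an under-determined system $P(x)=0$ is $L$-Lipschitz and surjective with constant $\mu$ on a ball of radius $\rho$ around $x_0$. Then the system is solvable whenever $\|P(x_0)\|\le\mu\rho$. The damped Newton method of Polyak and Tremba covers about half of this range, with a damped phase of $O(h)$ steps, where $h=L\|P(x_0)\|/\mu^2$. We determine the cost of the other half for methods that evaluate $P$ and $P'$ inside the ball.

First, we find the exact largest residual that can be reduced to a given level by $N$ evaluations, in the worst case over norms and dimensions. The Polyak–Tremba step-size with one rescaled constant attains it, and no deterministic or randomized method does better in $\ell_1$ norms. Second, we give a Newton method that linearizes at an extrapolated point. It covers the fraction $1-\varepsilon$ of the range in $O(h/\tau(\varepsilon))$ steps, up to additive double logarithms, where $\tau$ measures the convexity of the pre-image norm. In the Euclidean case $\tau=1$. Third, we prove that the order $h/\tau(\varepsilon)$ is optimal in high dimension for $\ell_2$-sums of any finite-dimensional normed space, and for $\ell_p$ with fixed $p$.

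## 1 Introduction

We ask how many evaluations are needed to solve the equation

$$P(x)=0,\qquad P:\mathbb R^n\to\mathbb R^m,\quad m\le n, \tag{1}$$

when $P$ is under control only in a closed ball $B_\rho=\{x:\|x-x_0\|\le\rho\}$. Both spaces carry arbitrary norms. Dual norms are denoted by $\|\cdot\|_*$ and the Euclidean norm by $|\cdot|$. Two assumptions are used throughout:

$$\|P'(x_a)-P'(x_b)\|\le L\|x_a-x_b\|,\qquad x_a,x_b\in B_\rho, \tag{2}$$

$$\|P'(x)^Tc\|_*\ge\mu\|c\|_*,\qquad c\in\mathbb R^m,\ x\in B_\rho. \tag{3}$$

By (3), every linear system $P'(x)z=y$ has a solution with $\|z\|\le\|y\|/\mu$.

The problem has two dimensionless parameters,

$$h=\frac{L}{\mu^2}\|P(x_0)\|,\qquad R=\frac{L}{\mu}\rho .$$

Replacing $P(x)$ by $\frac{L}{\mu^2}P(x_0+\frac{\mu}{L}x)$ gives $L=\mu=1$, $x_0=0$, $\|P(x_0)\|=h$ and $\rho=R$. All proofs use this normalization. The accuracy $\delta$ is always measured in units of $\mu^2/L$.

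### 1.1 Solvability Radius and Damped Newton Method

The range of solvability is given by the Lyusternik–Graves theorem [Graves, 1950], [Polyak, 1964].

**Proposition 1.** *Let (2) and (3) hold, and let the closed ball with center $x$ and radius $r$ lie in $B_\rho$. If $\|y-P(x)\|\le\mu r$, then this ball contains a point $\bar x$ with $P(\bar x)=y$.*

For strict inequality this is [Polyak & Tremba, 2017b, Theorem 1], and the boundary case follows by compactness. So (1) is solvable in $B_\rho$ when $h\le R$. Linear maps show that this cannot be improved.

The damped Newton method is

$$z_k=\arg\min_{P'(x_k)z=P(x_k)}\|z\|,\qquad x_{k+1}=x_k-\gamma_kz_k . \tag{4}$$

We consider the family of step-sizes

$$\gamma_k=\min\Big\{1,\ \frac{\sigma\mu^2}{L\|P(x_k)\|}\Big\},\qquad 0<\sigma\le1 . \tag{5}$$

The choice $\sigma=1$ is due to [Polyak & Tremba, 2017a], who studied how the convergence radius (the admissible size of $\|P(x_0)\|$) depends on $\rho$. Their result for large balls is as follows.

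**Proposition 2.** *Let (2) and (3) hold, and put $\kappa=2\sum_{j\ge0}2^{-2^j}\approx1.63$. If $R>\kappa$ and $h\le1+\frac12\lfloor R-\kappa\rfloor$, then method (4), (5) with $\sigma=1$ converges to a solution of (1). It makes at most $\max\{0,\lceil2h\rceil-2\}$ damped steps and then converges quadratically.*

Thus fast convergence is guaranteed for about half of the solvable range. Stronger damping enlarges the range [Polyak & Tremba, 2017b]. However, the usual estimate covers $h\le(1-\varepsilon)R$ only with $\sigma$ of order $\varepsilon$, which costs order $h/\varepsilon$ steps. We find out when this price has to be paid.

### 1.2 Convergence Radius of an Arbitrary Method

A *method with $N$ evaluations* chooses points $x_1,\dots,x_N\in B_\rho$ and returns $x_N$. The point $x_j$ may depend in any way on the values of $P$ and $P'$ at $x_0,\dots,x_{j-1}$. It may also depend on $L$, $\mu$, $\rho$, the norms and a random seed.

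The answer depends on the norm in the pre-image space. For $0\le\varepsilon\le1$, let $\tau(\varepsilon)$ be the largest $\tau$ such that

$$\frac{\|a+b\|^2+\|a-b\|^2}{2}\ \ge\ (1-\varepsilon)\|a\|^2+\tau\|b\|^2\qquad\text{for all }a,b\in\mathbb R^n. \tag{6}$$

The left side is at least $\max\{\|a\|^2,\|b\|^2\}$. Hence $\varepsilon\le\tau(\varepsilon)\le1$ and $\tau(\varepsilon/3)\ge\tau(\varepsilon)/3$.

We prove three results.

* Theorem 1 gives the exact convergence radius for $N$ evaluations, in the worst case over norms and dimensions. It is attained by (4), (5). In particular, on large balls the Polyak–Tremba step-size is exactly optimal in both of its phases.
* Theorem 2 gives a method that needs $O(h/\tau(\varepsilon))$ steps to reach quadratic convergence when $h\le(1-\varepsilon)R$, up to an additive $\log\log(1/\varepsilon)$. It works for every pair of norms and does not need $L$.
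* Theorem 3 shows that the order $h/\tau(\varepsilon)$ is necessary in high dimension, for $\ell_2$-sums of any normed space and for $\ell_p$ with fixed $p>1$. The case $p=1$ follows from Theorem 1.

For $h=(1-\varepsilon)R$, high dimension and fixed $p$, the optimal number of evaluations therefore has the following order, up to additive double logarithms. Corollary 1 is the precise statement.

| Pre-image norm | Evaluations |
|---|---|
| $\ell_p$, $1<p\le2$ | $h$ |
| $\ell_p$, $2<p<\infty$ | $h\,\varepsilon^{-(1-2/p)}$ |
| $\ell_1$ and $\ell_\infty$ | $h/\varepsilon$ |

This dependence on the norm is specific to under-determined systems. For $m=n$ it disappears (Proposition 3).

### 1.3 Lower Bounds and Extrapolation

A method with guarantees similar to Proposition 2 was given by [Nesterov, 2007]. Lower bounds for the global phase of methods of Gauss–Newton type were obtained by [Yudin & Gasnikov, 2026] from a scalar equation with a chain structure. Our subject is the joint dependence on the number of evaluations, the radius and the norm. Theorem 1 is an exact complexity result, in the sense of [Drori, 2017] for convex minimization.

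Both of our lower bounds hide information from the method in the manner of [Nemirovsky & Yudin, 1983]. The chain function in Theorem 3 is taken from [Carmon et al, 2020], with inessential changes.

Evaluation at an extrapolated point is familiar from continuation methods [Allgower & Georg, 1990] and from [Popov, 1980]. That convexity of the norm can outweigh the curvature of a map is the idea behind the convexity principle of [Polyak, 2001]; see also [Uderzo, 2013]. The exponent $1-2/p$ also occurs for conditional gradient methods on uniformly convex sets [Kerdreux et al, 2021].

## 2 Exact Convergence Radius for Arbitrary Norms

Fix $N\ge1$, $R>0$ and $\delta>0$. Put

$$\varphi(s)=s-\frac{s^2}{2},\qquad a_0=\delta,\qquad a_j=\sqrt{2a_{j-1}} .$$

Let $\sigma$ be the largest number in $(0,1]$ with $\sum_{j=1}^N\min\{\sigma,a_j\}\le R$, and define

$$s_j=\min\{\sigma,a_j\},\qquad H_N(R,\delta)=\delta+\sum_{j=1}^N\varphi(s_j). \tag{7}$$

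**Theorem 1.**

*(a) Let (2) and (3) hold in any norms, and let $h\le H_N(R,\delta)$. Then $N$ steps of (4), (5) with this $\sigma$ stay in $B_\rho$ and give $\|P(x_N)\|\le\delta\mu^2/L$.*

*(b) Let $h>H_N(R,\delta)$ and $\pi>0$. Then there are dimensions $m,n$ with the following property, both spaces having the $\ell_1$ norm. For every method with $N$ evaluations there is a map satisfying (2), (3), with the given $h$ and $R$, on which the method attains $\|P(x_N)\|\le\delta\mu^2/L$ with probability at most $\pi$.*

The theorem has two consequences. If $R\ge N$, then $\sigma=1$. So neither the decrease $\mu^2/(2L)$ per damped step nor the constant in the quadratic phase of the Polyak–Tremba method can be improved by any method, in the worst case over norms. If $R\le N$, then $H_N\le\delta+R-R^2/(2N)$. So the solvability radius is approached no faster than at rate $1/N$.

Note that the indices $j$ with $a_j\le1$ form an initial segment, on which $a_j$ increases. Also $\varphi(a_j)=a_j-a_{j-1}$.

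**Proof of (a).** Let $u_k=\|P(x_k)\|$. Step $k$ has length at most $\min\{u_k,\sigma\}$. If it stays in the ball, then (2) gives

$$u_{k+1}\le\Theta(u_k),\qquad \Theta(u)=u-\varphi(\min\{u,\sigma\}).$$

The function $\Theta$ is non-decreasing.

Put $r_j=\delta+\sum_{i\le j}\varphi(s_i)$. We claim that $\min\{r_j,\sigma\}=s_j$ for $j\ge1$. As long as $a_j\le\sigma$, we have $r_j=a_j=s_j$. At the first $j\ge1$ with $a_j>\sigma$ we have $r_{j-1}=a_j^2/2>\sigma^2/2$, so $r_j>\sigma$. The later $r_j$ are larger still, which proves the claim.

Hence $\Theta(r_j)=r_{j-1}$. By induction, $u_k\le r_{N-k}$ and step $k$ has length at most $s_{N-k}$. The total length is at most $R$, and $u_N\le\delta$. ∎

### 2.1 A Scalar Inequality

**Lemma 1.** *Let non-negative numbers $u_0=h,u_1,\dots,u_N$ and $t_1,\dots,t_N$ satisfy*

$$u_k\ge|u_{k-1}-t_k|+\frac{t_k^2}{2},\qquad \sum_kt_k\le R,\qquad u_N\le\delta .$$

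*Then $h\le H_N(R,\delta)$.*

**Proof.** We have $t_k\le\sqrt{2u_k}$ and $u_{k-1}\le u_k+\varphi(t_k)$. Write $t'_j=t_{N+1-j}$. Since $\varphi$ increases on $[0,1]$, induction on $j$ gives $t'_j\le a_j$ and $u_{N-j}\le a_j$ whenever $a_j\le1$.

By concavity,

$$\varphi(t'_j)-\varphi(s_j)\le(1-s_j)(t'_j-s_j)\le(1-\sigma)(t'_j-s_j).$$

The second inequality holds because either $s_j=\sigma$, or $s_j=a_j<\sigma$ and $t'_j\le s_j$. Now sum over $j$. Either $\sigma=1$ or $\sum s_j=R$, so $\sum\varphi(t'_j)\le\sum\varphi(s_j)$. Finally, $h\le\delta+\sum\varphi(t_k)$. ∎

### 2.2 The Worst System

**Proof of Theorem 1(b).** By Lemma 1 and compactness, there is $\theta\in(0,1)$ for which the relaxed system

$$u_0=h,\quad u_k\ge|u_{k-1}-t_k|+\frac{1-\theta}{2}t_k^2-\theta,\quad \sum_kt_k\le R,\quad u_N\le\delta+\theta \tag{12}$$

has no non-negative solution.

*A quadratic map with a dead zone.* Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $w\in\ell_1^d$ define an element of $\ell_1^{d^2}$ by

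$$q(w)=\frac{1-\theta}{2}\,\zeta(w)\,w\otimes w,\qquad \zeta(w)=\psi\Big(1+\frac1K\ln\frac{\sqrt d\,|w|}{\theta}\Big).$$

The second derivative of $\frac12w\otimes w$ has norm at most $1$, because $\|v\otimes v'\|_1=\|v\|_1\|v'\|_1$. The first two derivatives of $\zeta$ are $O(1/(K|w|))$ and $O(1/(K|w|^2))$, with constants depending only on $d$ and $\psi$. Also $\zeta=1$ when $\|w\|\ge\theta$. So for large $K$ and some $\theta_0\in(0,\theta)$,

$$\|q''\|\le1,\qquad \|q(w)\|\ge\frac{1-\theta}{2}\|w\|^2-\theta,\qquad q(w)=0\ \text{ for }\|w\|\le\theta_0 . \tag{13}$$

We use the dimensions $d_0=1$ and $d_k=d_{k-1}+d_{k-1}^2$ for $k\le N$, with a common $\theta_0$.

*Equations and variables.* Let $M$ be a large integer. There is one equation with index $0$. For each $k=1,\dots,N$ there are $M$ further blocks of $d_{k-1}^2$ equations, called the blocks of level $k$.

Each equation $i$ owns the variables $x_{i,\lambda}$ with $\lambda\in\{1,\dots,M\}^N$. Put $(\Lambda x)_i=\sum_\lambda x_{i,\lambda}$, so that $\|\Lambda\|=1$.

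At each level $k$ choose, independently and uniformly, one block $K_k$ of that level and one number $\lambda_k^*\in\{1,\dots,M\}$. Let $I_0=\{0\}$ and $I_k=I_{k-1}\cup K_k$. Let $U_1$ be the set of variables of equation $0$, and define

$$S_k=\{(i,\lambda)\in U_k:\lambda_k\ne\lambda_k^*\},\qquad U_{k+1}=(U_k\setminus S_k)\cup\{(i,\lambda):i\in K_k\}.$$

The sets $S_1,\dots,S_k,U_{k+1}$ partition the variables owned by $I_k$. Write $x_S$ for $x$ with all entries outside $S$ set to zero, and put $w_k(x)=\Lambda x_{S_k}\in\mathbb R^{I_{k-1}}$. The system is

$$P(x)=he_0+\Lambda x+\sum_{k=1}^Nq_k(w_k(x)), \tag{14}$$

where $q_k$ is the map $q$ from $\mathbb R^{I_{k-1}}$ to $\mathbb R^{K_k}$.

The sets $S_k$ are disjoint, so

$$\|P''(x)[v,v']\|\le\sum_k\|v_{S_k}\|\,\|v'_{S_k}\|\le\|v\|\,\|v'\| .$$

The variable $(i,\lambda^*)$ belongs to no $S_k$, so its column in $P'(x)$ is $e_i$ at every point. Thus (2) and (3) hold with $L=\mu=1$, and $\|P(0)\|=h$.

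*What the method sees.* Let $P_j$ be the map (14) with only the terms $k\le j$ kept. Run the method, answering its evaluation at $x_j$ with $P_j$. In this run $x_j$ depends only on the seed and on levels $1,\dots,j-1$.

Given levels $1,\dots,k-1$, any fixed variable lies in $U_{k+1}$ with probability at most $1/M$. Therefore $\mathbb E\|(x_j)_{U_{k+1}}\|\le R/M$ for $1\le j\le k\le N$. By Markov's inequality, with probability at least $1-N^2R/(M\theta_0)$,

$$\|(x_j)_{U_{k+1}}\|<\theta_0\qquad\text{for all }1\le j\le k\le N. \tag{15}$$

Choose $M$ so that this probability is at least $1-\pi$. Since $S_k\subset U_k$, under (15) the maps $P$ and $P_j$ agree near $x_j$. So the run coincides with the run on $P$.

*The final residual.* Assume (15) and write $w_k=w_k(x_N)$. Put $y_0=he_0$ and $y_k=y_{k-1}+w_k+q_k(w_k)$. The vector $y_{k-1}+w_k$ is supported on $I_{k-1}$, and $q_k(w_k)$ is supported on $K_k$. Hence

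$$\|y_k\|=\|y_{k-1}+w_k\|+\|q_k(w_k)\| .$$

By (13), the numbers $u_k=\|y_k\|$ and $t_k=\|w_k\|$ satisfy the recursive inequality in (12). Also $\sum t_k\le\|x_N\|\le R$. Since (12) has no solution, $\|y_N\|>\delta+\theta$.

On the equations in $I_N$, the vector $P(x_N)$ differs from $y_N$ by $\Lambda(x_N)_{U_{N+1}}$, which has norm less than $\theta$. So $\|P(x_N)\|>\delta$.

The success probability, averaged over the random system, is thus at most $\pi$. It is therefore at most $\pi$ for some fixed system. ∎

## 3 Choosing the Linearization Point for Newton Method

Theorem 1 treats every error of linearization as a loss. In a uniformly convex norm this is too pessimistic.

Suppose we linearize at the point where the previous direction would take us. The error is then proportional to the square of the change of direction. But a change of direction also makes the distance from $x_0$ shorter than the length of the path. Inequality (6) says when this gain pays for the error.

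### 3.1 Algorithm (Extrapolated Newton Method)

The input consists of $\mu$, numbers $0<\varepsilon\le1$ and $\tau>0$ satisfying (6), and any initial length $\beta_0>0$. We write

$$u_k=\frac{\|P(x_k)\|}{\mu},\qquad E(v)=\frac{1+\|v\|^2}{2},$$

and note that $\|v\|\le E(v)$. Start with $k=0$, $\beta=\beta_0$ and $v_{-1}=0$.

1. Stop if $u_k=0$. Otherwise put
$$s_k=\min\{u_k,\ \beta\,\varepsilon^{2^{-k}}\},\qquad \tilde x_k=x_k+s_kv_{k-1}.$$
2. Find a vector $z_k$ of least norm among the solutions of
$$P(\tilde x_k)+P'(\tilde x_k)(x_k+z-\tilde x_k)=\Big(1-\frac{s_k}{u_k}\Big)P(x_k).$$
Put $v_k=z_k/\max\{s_k,\|z_k\|\}$ and $x_{k+1}=x_k+s_kv_k$.
3. Test the inequalities
$$u_{k+1}\le u_k-\tfrac34s_k,\qquad s_kE(v_k)+u_{k+1}\le u_k+\tfrac32\varepsilon s_k+\frac{\tau s_k^2}{12\beta}\|v_k-v_{k-1}\|^2. \tag{16}$$
4. If both hold, accept the step and increase $k$ by one. Otherwise halve $\beta$ and keep $k$. Return to Step 1.

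Each trial uses two evaluations and one least-norm problem of the same kind as in (4). As in [Polyak & Tremba, 2017a], the backtracking acts on a parameter of the method.

**Theorem 2.** *Let (2), (3) and (6) hold, and let*

$$(1+3\varepsilon)\|P(x_0)\|\le\mu\rho .$$

*Put $\beta_*=\min\{\beta_0,\ \tau\mu/(48L)\}$. Then all evaluations of the algorithm lie in $B_\rho$, and at most $\log_2(\beta_0/\beta_*)$ trials are rejected. The iterates converge to a solution $x_*$ of (1) with*

$$\|x_*-x_0\|\le(1+3\varepsilon)\frac{\|P(x_0)\|}{\mu}.$$

*Moreover,*

$$\|P(x_k)\|\le\frac{\mu^2}{5L}\,16^{-2^{\,k-k_{\max}}}\qquad\text{for }k\ge k_{\max},$$

*where*

$$k_{\max}=\Big\lceil\log_2\log_2\frac2\varepsilon\Big\rceil+\Big\lceil\frac{3\|P(x_0)\|}{\mu\beta_*}\Big\rceil .$$

If $\beta_0\ge\tau\mu/(48L)$, the last term equals $\lceil144h/\tau\rceil$. For a Euclidean pre-image norm one can take $\tau=1$ for every $\varepsilon$, whatever the image norm. The margin $\varepsilon$ then costs only an additive double logarithm.

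In the Euclidean case even the boundary $h=R$ is covered. For $0<\delta<h$, apply the theorem to $P-\frac{\delta}{2h}P(x_0)$ with $\varepsilon=\delta/(6h)$ and $\beta_0=\mu/(48L)$. This gives accuracy $\delta$ inside $B_\rho$ after $O(1+h+\log\log(4+1/\delta))$ evaluations.

### 3.2 One Step

**Lemma 2.** *Let $L=\mu=1$. Consider a trial in which $s_k\le\tau/24$ and the ball with center $x_k$ and radius $s_k$ lies in $B_\rho$. Put $\Delta_k=\|v_k-v_{k-1}\|$. Then*

$$u_{k+1}\le u_k-s_k+5s_k^2, \tag{17}$$

$$s_kE(v_k)+u_{k+1}\le u_k+\tfrac32\varepsilon s_k+2s_k^2\Delta_k^2 . \tag{18}$$

**Proof.** Drop the index $k$, and write $p=v_{k-1}$ and $u^+=u_{k+1}$. Note that $\|p\|\le1$ and $s\le1/24$. Put

$$y=\Big(1-\frac su\Big)P(x),\qquad \ell(w)=P(\tilde x)+sP'(\tilde x)(w-p).$$

By (2),

$$\|P(x+sw)-\ell(w)\|\le\tfrac12s^2\|w-p\|^2\qquad\text{for }\|w\|\le1. \tag{19}$$

The vector $w=z/s$ is a least-norm solution of $\ell(w)=y$, and $v=w/\lambda$ with $\lambda=\max\{1,\|w\|\}$.

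*A comparison point.* Since $\|y-P(x)\|=s$, Proposition 1 gives $\bar w$ with $\|\bar w\|\le1$ and $P(x+s\bar w)=y$. Let $D=\|\bar w-p\|\le2$. By (19) and (3), there is $w'$ with

$$\ell(w')=y,\qquad \|w'-\bar w\|\le\tfrac12sD^2\le sD .$$

Therefore

$$\|w\|\le\|w'\|\le1+\tfrac12sD^2,\qquad \|w-v\|=\lambda-1\le\tfrac12sD^2\le sD .$$

*The residual.* We have $\ell(v)=\lambda^{-1}y+(1-\lambda^{-1})\ell(0)$. Here $\|y\|=u-s$, and $\|\ell(0)\|\le u+s^2/2$ by (19). Applying (19) at $v$ gives

$$u^+\le u-s+(\lambda-1)s+\tfrac14s^3D^2+\tfrac12s^2\Delta^2 . \tag{20}$$

Since $D,\Delta\le2$, this implies (17).

*The length.* Let $A=\|w'-w\|$. The midpoint of $w$ and $w'$ also solves $\ell=y$, so its norm is at least $\|w\|$. Apply (6) with $a=(w+w')/2$ and $b=(w'-w)/2$. This gives

$$\tfrac12\|w\|^2\le\tfrac12\|w'\|^2+\varepsilon\|w\|^2-\tfrac14\tau A^2 .$$

Here $\|w'\|^2\le1+sD^2(1+s)$ and $\|w\|^2\le3/2$. Hence

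$$E(w)\le1+\tfrac12sD^2(1+s)+\tfrac32\varepsilon-\tfrac14\tau A^2 .$$

Also $E(v)+\lambda-1\le E(w)$. This is an equality for $\lambda=1$, and for $\lambda>1$ it reads $\|w\|\le E(w)$. Combining these bounds with (20), we obtain

$$sE(v)+u^+\le u+\tfrac32\varepsilon s+\big(\tfrac12+\tfrac34s\big)s^2D^2+\tfrac12s^2\Delta^2-\tfrac14\tau sA^2 .$$

The triangle inequality along $\bar w,w',w,v,p$ gives $D\le2sD+A+\Delta$. So $D^2\le\frac{12}{5}(A^2+\Delta^2)$, and the term with $D^2$ is at most $\frac32s^2(A^2+\Delta^2)$. Finally $\frac32s^2A^2\le\frac14\tau sA^2$, because $s\le\tau/24$. This proves (18). ∎

### 3.3 Distance from the Initial Point

**Proof of Theorem 2.** We show that after any number $K$ of accepted steps

$$\|x_K-x_0\|+u_K\le(1+3\varepsilon)h\le R. \tag{21}$$

This is clear for $K=0$. Since $s_K\le u_K$, inequality (21) places the whole ball of radius $s_K$ around $x_K$ in $B_\rho$. So every trial from $x_K$ is well defined and evaluates $P$ only in $B_\rho$. For $K\ge1$ we derive (21) from the tests (16) alone.

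Let $\beta_k$ now denote the value of $\beta$ at which step $k$ is accepted. These values do not increase. For $k\ge1$ put $m_k=\min\{s_k,s_{k-1}\}$. We claim that

$$s_k^2\le\beta_km_k . \tag{22}$$

Certainly $s_k^2\le\beta_ks_k$. If $s_{k-1}=u_{k-1}$, then $s_k\le u_k\le s_{k-1}$, and (22) follows. Otherwise $s_{k-1}=\beta_{k-1}\varepsilon^{2^{1-k}}$, and $s_k^2\le\beta_k^2\varepsilon^{2^{1-k}}\le\beta_ks_{k-1}$.

Now group consecutive steps. With $m_0=m_K=0$ in this identity,

$$x_K-x_0=\sum_{k=1}^{K-1}m_k\frac{v_k+v_{k-1}}2+\sum_{k=0}^{K-1}\Big(s_k-\frac{m_k+m_{k+1}}2\Big)v_k ,$$

and all coefficients are non-negative. Since $\|v_k\|\le1$, inequality (6) gives

$$\Big\|\frac{v_k+v_{k-1}}2\Big\|\le E\Big(\frac{v_k+v_{k-1}}2\Big)\le\frac{E(v_k)+E(v_{k-1})}2+\frac\varepsilon2-\frac\tau8\Delta_k^2 .$$

Consequently

$$\|x_K-x_0\|\le\sum_{k<K}s_kE(v_k)+\frac\varepsilon2\sum_{k<K}s_k-\frac\tau8\sum_{k=1}^{K-1}m_k\Delta_k^2 . \tag{23}$$

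Sum the second test in (16) over $k<K$ and combine it with (23). For $k\ge1$, the last term of the test is at most $\frac\tau{12}m_k\Delta_k^2$ by (22), so the negative sum in (23) absorbs it. For $k=0$ that term is at most $\varepsilon s_0/12\le\varepsilon h/12$. The first test gives $\sum s_k\le\frac43h$. Altogether

$$\|x_K-x_0\|+u_K\le h+\frac{\varepsilon h}{12}+2\varepsilon\cdot\frac43h\le(1+3\varepsilon)h ,$$

which is (21).

If $\beta\le\tau/24$, then Lemma 2 implies both tests. So $\beta$ never falls below $\beta_*$, and the bound on rejections follows.

For $k\ge\log_2\log_2(2/\varepsilon)$ we have $\varepsilon^{2^{-k}}\ge1/2$, so $s_k\ge\min\{u_k,\beta_*/2\}$. Each such step with $u_k>\beta_*/2$ lowers the residual by at least $3\beta_*/8$. Hence $u_k\le\beta_*/2\le\tau/96$ for $k\ge k_{\max}$.

From then on $s_k=u_k$, and (17) gives $5u_{k+1}\le(5u_k)^2$, starting from a value below $1/16$. The iterates converge because $\sum s_k<\infty$. The bound on $\|x_*-x_0\|$ follows from (21). ∎

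## 4 Norm Variability

For a finite-dimensional normed space $Z$, let $\ell_2^n(Z)$ be the space of $n$-tuples with the norm $(\sum_i\|x_i\|_Z^2)^{1/2}$. Such norms arise in discrete-time control. Inequality (6) can be summed over the components, so $\ell_2^n(Z)$ has the same function $\tau(\varepsilon)$ as $Z$.

For $\ell_p$ norms, inequality (6) holds with the following constants.

* For $1<p\le2$ it holds with $\varepsilon=0$ and $\tau=p-1$ [Ball et al, 1994].
* For $2<p<\infty$ it holds with $\tau=\varepsilon^{1-2/p}$. Indeed, the inequality of [Clarkson, 1936] states that
$$\tfrac12\big(\|a+b\|^{p'}+\|a-b\|^{p'}\big)\ge\big(\|a\|^p+\|b\|^p\big)^{p'/p},\qquad p'=\frac p{p-1}.$$
As $p'\le2$, the left side of (6) is at least $(\|a\|^p+\|b\|^p)^{2/p}$. Now use Hölder's inequality with $r=p/(p-2)$, noting that $(1-\varepsilon)^r+\tau^r\le1$.
* For $p=1$ and $p=\infty$ it holds with $\tau=\varepsilon$, as it does for every norm.

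### 4.1 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/3$, $h=(1-\varepsilon)R$ and $\pi>0$. Consider one of these cases:*

*(i) the pre-image space is $\ell_2^n(Z)$ for a finite-dimensional normed space $Z$, and $N+1\le c_0R/\tau(\varepsilon)$;*

*(ii) it is $\ell_p^n$ with $2\le p\le\infty$, and $N+1\le c_0R\,\varepsilon^{-(1-2/p)}$;*

*(iii) it is $\ell_p^n$ with $1<p<2$, and $N+1\le c_0(p-1)R$.*

*Then, for a suitable $n$, every method with $N$ evaluations fails on some scalar equation ($m=1$) that satisfies (2), (3) and has the given $h$ and $R$. Failure means that*

$$|P(x_N)|\ge\tfrac12\varepsilon\mu\rho\qquad\text{with probability at least }1-\pi .$$

The hard equation has a linear part that is slightly too flat to reach a solution inside the ball. The missing slope comes from many lateral directions, which have to be discovered one at a time.

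**Proof.** *Step 1: lateral directions.* We find a number $b>0$ such that, for every $d$, some space of the given family has a linear functional $g$ and a linear map $G$ into Euclidean $\mathbb R^d$ with these properties. Both have norm at most $1$, and for every $\xi\in\mathbb R^d$ there is a vector $x$ with

$$\|x\|\le1+\frac\varepsilon2,\qquad g(x)=1,\qquad(\xi,Gx)\ge\frac b2|\xi| . \tag{24}$$

Let $\omega$ be uniform on $\Omega=\{-1,1\}^d$. Put $\varsigma(\omega)=\operatorname{sign}(\xi,\omega)$, and $\varsigma(\omega)=\omega_1$ when $(\xi,\omega)=0$. Then $\varsigma$ is odd, so it takes each of the values $\pm1$ with probability $1/2$. By Khintchine's inequality,

$$\mathbb E\,\varsigma(\omega)(\xi,\omega)=\mathbb E|(\xi,\omega)|\ge|\xi|/2 .$$

*Case (i).* Write $\tau=\tau(\varepsilon)$. Since (6) fails with $2\tau$, there are $e,f\in Z$ with $f\ne0$ and

$$0\le\tfrac12\big(\|e+f\|^2+\|e-f\|^2\big)-\|e\|^2\le2\tau\|f\|^2-\varepsilon\|e\|^2 .$$

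Pass to $\ell_2^2(Z)$. Append a zero component to $f$, and append a component to $e$ so that $\varepsilon\|e\|^2=2\tau\|f\|^2$. The middle expression does not change, so it is still at most $2\tau\|f\|^2$. After scaling,

$$\|e\|=1,\qquad\|f\|=b:=\sqrt{\varepsilon/(2\tau)},\qquad\tfrac12\big(\|e+f\|^2+\|e-f\|^2\big)\le1+\varepsilon .$$

Let $e^*,f^*$ be unit functionals norming $e$ and $f$. The space $L_2(\Omega;\ell_2^2(Z))$ is isometric to some $\ell_2^n(Z)$. On it put

$$g(x)=\mathbb E\,e^*(x(\omega)),\qquad(Gx)_j=\mathbb E\,\omega_jf^*(x(\omega)).$$

Bessel's inequality gives $\|G\|\le1$, and $x=e+\varsigma f$ satisfies (24).

*Case (ii).* Use the space $\mathbb R\oplus_pL_p(\Omega)$. Let $g$ be the first coordinate, and let $(Gx)_j=\mathbb E\,\omega_jx(\omega)$ act on the second component. Then $\|G\|\le1$ because $p\ge2$. The vector $x=(1,b\varsigma)$ with $b=\varepsilon^{1/p}$ satisfies (24).

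*Case (iii).* Use $L_p(\Omega)$, with $g(x)=\mathbb Ex$ and $(Gx)_j=\sqrt{p-1}\,\mathbb E\,\omega_jx(\omega)$. Khintchine's inequality $\|(\xi,\omega)\|_{p'}\le\sqrt{p'-1}\,|\xi|$ gives $\|G\|\le1$. The vector $x=1+\sqrt\varepsilon\,\varsigma$ satisfies (24) with $b=\sqrt{(p-1)\varepsilon}$.

In all cases put $\alpha=5\varepsilon/b$. Evaluating at the vector from (24) shows that

$$\|(1-2\varepsilon)g+\alpha G^T\xi\|_*\ge1\qquad\text{whenever }|\xi|\ge1. \tag{25}$$

*Step 2: the chain.* Let $\psi$ be as in Section 2.2, and let $\chi(t)=2+\arctan t$. Following [Carmon et al, 2020], put $t_0=1$ and

$$F(t_1,\dots,t_J)=\sum_{j=1}^J\big[\psi(t_{j-1})\chi(t_j)-\psi(-t_{j-1})\chi(-t_j)\big].$$

Each summand is at most $4$. Summand $j$ vanishes wherever $|t_{j-1}|<1/2$. Also $F(0)=2$. The Hessian is tridiagonal with bounded entries, so its norm is at most an absolute constant $C_0$.

Every term of every partial derivative of $F$ is non-negative. If $|t|<\sqrt J$, take the first $j$ with $|t_j|<1$. Then $|t_{j-1}|\ge1$, so $\partial_jF\ge\chi'(t_j)\ge1/2$. Thus $|\nabla F(t)|\ge1/2$ for $|t|<\sqrt J$.

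*Step 3: the equation.* Put $l=2C_0\alpha$ and choose $J>\max\{N,(R/l)^2\}$. Take $d=JM$ with $M$ large, and split the coordinates of $\mathbb R^d$ into $J$ groups of size $M$. Choose an index $i_j$ in group $j$, uniformly and independently. Define $t_j(x)=(Gx)_{i_j}/l$ and

$$P(x)=h-(1-2\varepsilon)g(x)-2\alpha l\,\big[F(t(x))-F(0)\big].$$

Then $\|P''\|\le2\alpha C_0/l=1$. On the ball we have $|t(x)|<\sqrt J$. So $-P'(x)=(1-2\varepsilon)g+\alpha G^T\xi$ with $|\xi|=2|\nabla F|\ge1$, and (25) gives (3).

Run the method, answering its evaluation at $x_k$ with only the first $k+1$ summands of $F$. In this run $x_k$ depends only on the seed and on $i_1,\dots,i_k$. Hence

$$\mathbb E\sum_{j>k}t_j(x_k)^2\le\frac{R^2}{l^2M}.$$

With probability at least $1-4NR^2/(l^2M)$, we therefore have $|t_j(x_k)|<1/2$ for all $k\le N$ and $j>k$. Choose $M$ so that this probability is at least $1-\pi$.

On this event the run coincides with the run on $P$, and only the first $N+1$ summands of $F$ can be non-zero at $x_N$. So

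$$P(x_N)\ge(1-\varepsilon)R-(1-2\varepsilon)R-8\alpha l(N+1)=\varepsilon R-\frac{400C_0\varepsilon^2}{b^2}(N+1).$$

This is at least $\varepsilon R/2$ if $N+1\le b^2R/(800C_0\varepsilon)$. In the three cases $b^2/\varepsilon$ equals $1/(2\tau)$, $\varepsilon^{-(1-2/p)}$ and $p-1$. So $c_0=1/(1600C_0)$ works. Averaging over the indices $i_j$ gives a fixed equation. ∎

**Corollary 1.** *Let $0<\varepsilon\le1/3$, $h=(1-\varepsilon)R$ and $0<\delta<\varepsilon R/2$. Fix a family of pre-image spaces, and define $Q$ by*

* $Q=h/\tau(\varepsilon)$ *for the spaces $\ell_2^n(Z)$;*
* $Q=h$ *for $\ell_p^n$ with $1<p\le2$;*
* $Q=h\,\varepsilon^{-(1-2/p)}$ *for $\ell_p^n$ with $2<p\le\infty$;*
* $Q=h/\varepsilon$ *for $\ell_1^n$.*

*Let $N^*$ be the least number of evaluations that guarantees accuracy $\delta$ with probability $1/2$, for all dimensions, all image norms and all maps satisfying (2), (3) with these $h$ and $R$. Then*

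$$cQ-1\ \le\ N^*\ \le\ C\Big(Q+1+\log\log\frac4\varepsilon+\log\log\Big(4+\frac1\delta\Big)\Big).$$

*The constants $c,C>0$ are absolute, except that they depend on $p$ when $1<p<2$. The upper bound is attained by a deterministic method.*

**Proof.** For the upper bound apply Theorem 2 with $\varepsilon/3$ in place of $\varepsilon$, with $\tau=\tau(\varepsilon/3)\ge\tau(\varepsilon)/3$ and with $\beta_0=\tau\mu/(48L)$. The lower bound is Theorem 3, except for $\ell_1^n$.

For $\ell_1^n$ use Theorem 1(b). If $N<R$, then $H_N\le\delta+N/2<h$. If $R\le N<R/(3\varepsilon)$, then $H_N\le\delta+R-R^2/(2N)<h$. So $N^*\ge R/(3\varepsilon)$. ∎

As $\varepsilon\to0$, the function $\tau(\varepsilon)$ decreases to $\tau(0)$. The condition $\tau(0)>0$ is the definition of 2-uniform convexity. So on the spaces $\ell_2^n(Z)$, the cost per unit of $h$ stays bounded up to the full solvability radius exactly when $Z$ is 2-uniformly convex.

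### 4.2 Square Systems

For comparison, we check that ordinary continuation reaches the full radius for square systems in every norm.

**Proposition 3.** *Let $m=n$, $L=\mu=1$ and $0<h\le R$, and let (2), (3) hold. Put*

$$r_0=h,\qquad b_k=\min\{r_k,\tfrac14\},\qquad r_{k+1}=r_k-b_k+2b_k^2,\qquad y_k=\frac{r_k}{h}P(x_0).$$

*Then the iterates $x_{k+1}=x_k-P'(x_k)^{-1}(P(x_k)-y_{k+1})$ stay in $B_\rho$ and satisfy $\|P(x_k)\|\le2r_k$.*

After $\lceil8h\rceil$ steps we have $r_k\le1/4$, and from then on $r_{k+1}=2r_k^2$.

**Proof.** Proposition 1 gives points $\bar x_k$ with $\bar x_0=x_0$, $P(\bar x_k)=y_k$ and $\|\bar x_{k+1}-\bar x_k\|\le b_k-2b_k^2$. In particular $\|\bar x_k-x_0\|\le h-r_k$.

Suppose $\|x_k-\bar x_k\|\le b_k$. Then $x_k\in B_\rho$ and $\|x_k-\bar x_{k+1}\|\le2b_k-2b_k^2$. Since $P'(x_k)$ is invertible, (2) gives

$$\|x_{k+1}-\bar x_{k+1}\|\le\tfrac12(2b_k)^2=2b_k^2\le b_{k+1},$$

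which completes the induction. Also $\|x_{k+1}-x_k\|\le2b_k$. Hence $\|P(x_{k+1})-y_{k+1}\|\le2b_k^2\le r_{k+1}$. ∎

The proof works because each Newton step approaches a point $\bar x_{k+1}$ that is fixed in advance. In an under-determined system the iterates can slide along the solution set, and the norm decides what this costs.

### 4.3 Connection with Non-convex Optimization Problems

Let a function $f$ have an $L$-Lipschitz gradient with $\|\nabla f\|_*\ge\mu$ on $B_\rho$. By Proposition 1, $f$ drops by at least $\mu\rho$ somewhere in the ball. Finding a drop of $(1-\varepsilon)\mu\rho$ amounts to solving the scalar equation

$$f(x)-f(x_0)+(1-\varepsilon)\mu\rho=0 .$$

Theorem 2 does this with order $L\rho/(\mu\,\tau(\varepsilon))$ gradient evaluations, up to the double logarithms. The hard instances of Theorem 3 are scalar, and the residual at their output is positive. So its lower bounds apply to this descent problem as well.

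## 5 Conclusions

We have determined the trade-off between convergence radius and number of evaluations under conditions (2) and (3). In the worst case over norms, the Polyak–Tremba step-size with a rescaled constant is exactly optimal. When the pre-image norm has more convexity, linearizing at an extrapolated point does better. Its order $h/\tau(\varepsilon)$ is optimal for $\ell_2$-sums and for $\ell_p$ with fixed $p$. For Euclidean norms the whole solvability range costs the same order as its first half, up to additive double logarithms.

The results have limits. The lower bounds use very high dimension, and Theorem 3 is not claimed for every individual norm. The constants in Theorem 2 are far from sharp, and the algorithm needs $\mu$. We do not know whether its additive term $\log\log(1/\varepsilon)$ is necessary. We also do not know the exact Euclidean analogue of formula (7).

## References

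[Allgower & Georg, 1990] Allgower, E. L. & Georg, K. (1990). *Numerical Continuation Methods: An Introduction.* Berlin: Springer.

[Ball et al, 1994] Ball, K., Carlen, E. A. &Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae, 115*, 463–482.

[Carmon et al, 2020] Carmon, Y., Duchi, J. C., Hinder, O. & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming, 184*, 71–120.

[Clarkson, 1936] Clarkson, J. A. (1936). Uniformly convex spaces. *Transactions of the American Mathematical Society, 40*, 396–414.

[Drori, 2017] Drori, Y. (2017). The exact information-based complexity of smooth convex minimization. *Journal of Complexity, 39*, 1–16.

[Graves, 1950] Graves, L. M. (1950). Some mapping theorems. *Duke Mathematical Journal, 17*, 111–114.

[Kerdreux et al, 2021] Kerdreux, T., d'Aspremont, A. & Pokutta, S. (2021). Projection-free optimization on uniformly convex sets. *Proceedings of AISTATS 2021.*

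[Nemirovsky & Yudin, 1983] Nemirovsky, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Chichester: Wiley.

[Nesterov, 2007] Nesterov, Yu. (2007). Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software, 22(3)*, 469–483.

[Polyak, 1964] Polyak, B. T. (1964). Gradient methods for solving equations and inequalities. *USSR Computational Mathematics and Mathematical Physics, 4(6)*, 17–32.

[Polyak, 2001] Polyak, B. T. (2001). Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis, 9*, 159–168.

[Polyak & Tremba, 2017a] Polyak, B. T. & Tremba, A. A. (2017). Newton method with adaptive step-size for under-determined systems of equations. *Proceedings of the OPTIMA-2017 Conference*, CEUR Workshop Proceedings.

[Polyak & Tremba, 2017b] Polyak, B. T. & Tremba, A. A. (2017). Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

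[Popov, 1980] Popov, L. D. (1980). A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes, 28*, 845–848.

[Uderzo, 2013] Uderzo, A. (2013). On the Polyak convexity principle and its application to variational analysis. *Nonlinear Analysis, 91*, 60–71.

[Yudin & Gasnikov, 2026] Yudin, N. & Gasnikov, A. (2026). Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
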